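# Ruppert–Polyak averaging and the exact minimax constant for mean estimation from $b$ bits per sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kipnis and Duchi found the smallest asymptotic risk for estimating a scalar mean from one adaptively chosen bit per sample. The leading constant for $d$-dimensional samples and $b$ bits was left open. We determine it for all $d$ and $b$ and every noise density with finite Fisher information. The lower bound covers fully interactive protocols. The upper bound extends Ruppert–Polyak averaging for the Stochastic Order Oracle, with a random vector quantizer in place of a comparison along a random direction. For symmetric noise, one protocol attains the constant without knowing the density. We evaluate the constant for Gaussian noise and deduce the sharp minimax risk over Sobolev ellipsoids with a fixed number of bits per sample.

## 1 Introduction

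When observations are spread over many devices, transmission is often the main cost of using them. The resulting loss of accuracy is known up to constant factors in many models. Choosing between encoders, however, requires the constant itself.

We study the location model

$$X_i=\theta+\xi_i\in\mathbb R^d,\qquad i=1,\dots,n,$$

where the $\xi_i$ are independent with density $p$. The holder of $X_i$ may publish only $b$ bits, and the loss is $\|\hat\theta-\theta\|^2$.

Kipnis and Duchi [1] solved the case $d=b=1$ for symmetric log-concave densities that satisfy a hazard rate condition. The optimal risk is then asymptotic to that of the sample median, which is $\pi\sigma^2/(2n)$ for Gaussian noise. Their work leaves open the coefficient of $1/n$ for general $d$ and $b$.

Our starting point is the work of Smirnov et al. [2] on optimization from comparisons. Their algorithm receives one sign per step, taken along a random direction. Noise makes the mean update smooth, and symmetry makes it vanish at the solution. Averaging the iterates then removes the step size from the limiting covariance. We apply these three observations to arbitrary random quantizers and show that the resulting family of algorithms reaches the information bound.

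### 1.1 Our Contribution

- For every $d$, every alphabet size $K\ge2$ and every $p$ with finite Fisher information, we identify a constant $C_K(p)$ such that the minimax risk over any ball is $(C_K(p)+o(1))/n$ (Theorems 1 and 2).
- We give one sequential protocol that attains $C_K(p)$ for all centrally symmetric $p$. It needs no moment, shape or scale assumptions.
- We evaluate the constant for elliptical noise under a condition on the spectrum. The condition always holds for one bit. For Gaussian noise we also give an explicit formula whose relative error vanishes as $b\to\infty$, uniformly in the dimension and covariance (Theorem 3).
- We obtain the analogue of Pinsker's constant for $b$ bits per sample (Theorem 4).

### 1.2 Paper Organization

Section 2 defines the protocols, describes the algorithm and states the results. Section 3 evaluates the constant in examples. All proofs are in the Appendix.

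### 1.3 Main assumptions and notations

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\preceq$ is the positive semidefinite order. We put $\operatorname{tr}J^{-1}=\infty$ for singular $J$. For a centered random vector $Y$, the variance explained by the best $K$ centers is

$$g_K(Y)=\mathbb E\|Y\|^2-\inf_{c_1,\dots,c_K}\mathbb E\min_a\|Y-c_a\|^2 .$$

**Assumption 1.** The function $\sqrt p$ has a square-integrable weak gradient.

This assumption holds throughout. It implies that $\nabla p\in L^1$ and that the score $S=-\nabla p(\xi)/p(\xi)$ is centered and square-integrable. The covariance of $S$ is positive definite, because a density cannot be invariant under translation along a line. For bounded measurable $\psi$, the map $\theta\mapsto\mathbb E\psi(\theta+\xi)$ is $C^1$, with Jacobian

$$\nabla_\theta\,\mathbb E\psi(\theta+\xi)=\mathbb E\big[\psi(\theta+\xi)S^T\big].\tag{1}$$

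The next assumption is needed only when $p$ is unknown.

**Assumption 2.** The density satisfies $p(-z)=p(z)$.

### 1.4 Related Works

The averaging principle is due to Ruppert [3] and to Polyak and Juditsky [4]. Kipnis and Duchi [1] apply it to scalar signs. Smirnov et al. [2] apply it to the oracle of Lobanov et al. [5].

Among later results on one-bit estimation, Kumar and Vatedka [6] treat scalar families with an unknown scale. Lau and Scarlett [7] obtain order-optimal scalar guarantees under moment conditions, with a coordinatewise extension to vectors. Cai and Wei [8] determine the multivariate Gaussian risk up to constant factors.

Barnes, Han and Özgür [9] express the Fisher information of a quantized sample through conditional means of the score. They combine bounds on its trace with the van Trees inequality [10], also for interactive protocols. Our lower bound follows their route but retains the whole information matrix.

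Quantizers of the score were studied for scalar parameters in [11], and adaptive scalar quantizers in [12]. Fang and Li [13] minimize the Cramér–Rao bound over one-bit hyperplane quantizers of Gaussian vectors. Their work is the closest precursor of our one-bit Gaussian formula. What we add in that case is the minimax statement and attainment with an unknown covariance.

Adaptation to an unknown symmetric density is classical for unquantized data [14, 15]. Steinberger [16] selects a channel from a pilot sample to reach the scalar efficiency bound under local privacy. For Sobolev classes under communication constraints, Zhu and Lafferty [17] found the minimax rates up to constants.

## 2 Algorithm and Convergence Results

### 2.1 Quantized Oracle

All parties share a random seed that is independent of the data. In a *sequential protocol*, holder $i$ publishes one of $K$ symbols. The symbol is a function of $X_i$, the seed and the earlier symbols.

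For $K=2^b$ we also allow *blackboard protocols*. The holders write bits on a public board, and the seed and the board determine who writes next. A holder may be called repeatedly but writes at most $b$ bits in total.

In both cases the estimator is a function of the seed and the transcript. Private randomness can be included in the seed.

### 2.2 Main Results

#### 2.2.1 Base Algorithm

Apply the Stochastic Order Oracle to $f(x,X)=\frac12\|x-X\|^2$. Comparing $x+\gamma\mathbf e$ with $x-\gamma\mathbf e$ reveals the bit $\operatorname{sign}\langle X-x,\mathbf e\rangle$. The algorithm of [2] therefore becomes

$$x_{t+1}=x_t+\eta_t\Psi_t(X_t-x_t),\qquad \Psi_t(z)=\operatorname{sign}\langle z,\mathbf e_t\rangle\,\mathbf e_t,\tag{2}$$

with $\mathbf e_t$ uniform on the sphere.

The same recursion is a sequential protocol whenever $\Psi_t$ is a random function with at most $K$ values. If $\mathbb E\Psi(\xi)=0$, the covariance associated with averaging in [4] is

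$$V=G^{-1}\Gamma G^{-T},\qquad G=\mathbb E[\Psi(\xi)S^T],\qquad \Gamma=\mathbb E[\Psi(\xi)\Psi(\xi)^T].\tag{3}$$

For (2) with standard Gaussian noise, $G=\sqrt{2/\pi}\,I/d$ and $\Gamma=I/d$, so $V=(\pi d/2)I$. The covariance printed in [2] is smaller, because its noise term is computed after averaging over $\mathbf e$. We use the method of [2] but not that formula, and we prove the averaging statement that we need directly.

#### 2.2.2 Quantizer Optimization

For a measurable $q:\mathbb R^d\to\{1,\dots,K\}$, put

$$J(q)=\operatorname{Cov}\big(\mathbb E[S\mid q(\xi)]\big).$$

Let $\mathcal J_K$ be the closed convex hull of these matrices, and define

$$C_K(p)=\min_{J\in\mathcal J_K}\operatorname{tr}J^{-1}.\tag{4}$$

The following form of the equivalence theorem of optimal design [18] reduces (4) to $K$-means quantization of the score.

**Lemma 1.** *The minimum in (4) is finite and is attained at a unique matrix $J_*\succ0$. Moreover,*

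$$C_K(p)=\max_{A\succ0}\frac{(\operatorname{tr}A)^2}{g_K(AS)}.$$

**Theorem 1.** *There is a constant $\kappa=\kappa(p,K)$ with the following property. Every sequential or blackboard protocol, even one that knows $p$, satisfies*

$$\sup_{\|\theta-\theta_0\|\le R}\mathbb E_\theta\|\hat\theta-\theta\|^2\ \ge\ \frac{C_K(p)}{n+\kappa R^{-2}}$$

*for all $n$, $\theta_0$ and $R>0$.*

#### 2.2.3 Application of Ruppert–Polyak averaging

A *step function* is a map $\psi:\mathbb R^d\to\mathbb Q^d$ with at most $K$ values and the following form. For some integer $l$, it is constant on each dyadic cube of side $2^{-l}$ in $[-l,l)^d$, and it is constant outside $[-l,l)^d$.

A *rule* is a finite list of step functions together with a rational $s\in(0,1]$. Its *size* is the larger of $1/s$ and the largest norm of a value in the list. There are countably many rules, and we fix an enumeration.

To use a rule, draw independently a uniform member $\psi$ of the list, a fair sign $\varepsilon$ and a vector $\zeta\sim\mathcal N(0,I)$. Set

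$$\Psi(z)=\varepsilon\,\psi\big(\varepsilon(z+s\zeta)\big).\tag{5}$$

Under Assumption 2, the random sign ensures $\mathbb E\Psi(\xi)=0$. If $p$ is known but not symmetric, we take $\varepsilon=1$ and subtract from $\Psi$ the constant that makes $\mathbb E\Psi(\xi)=0$.

**Algorithm.** Put $L=\lceil\ln n\rceil$, $m=\lceil\sqrt n\rceil$ and $\eta=n^{-2/3}$. Every message uses a fresh sample and fresh randomness.

1. *Starting point.* For each coordinate $j$, let $m$ holders send $\operatorname{sign}(\cos(X_{ij}/L)-U_i)$, where $U_i$ is uniform on $[-1,1]$. Let $m$ more do the same with the sine. The two averages are the real and imaginary parts of a number $\hat\chi_j$. Set $x_{0,j}=L\operatorname{Arg}\hat\chi_j$. For a known nonsymmetric $p$, first multiply $\hat\chi_j$ by the conjugate of $\chi_j$, the characteristic function of the $j$th noise coordinate at $1/L$.

2. *Choice of a rule.* Consider those of the first $L$ rules that have size at most $L$. For each, collect $m$ values $\Psi=\Psi(X_i-x_0)$. Let $\hat G$ and $\hat\Gamma$ be the averages of $s^{-1}\Psi\zeta^T$ and $\Psi\Psi^T$. Retain the rules for which $\hat G$ is invertible and $\|\hat G^{-1}\|\le L$. Select one that minimizes $\operatorname{tr}(\hat G^{-1}\hat\Gamma\hat G^{-T})$. If none is retained, output $x_0$.

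3. *Averaging.* Renumber the remaining $T=n-O(Lm)$ samples from zero. With the selected rule, compute
$$x_{t+1}=x_t+\eta\,\hat G^{-1}\Psi_t(X_t-x_t),\qquad \overline x=\frac1T\sum_{t=0}^{T-1}x_t,$$
and output $\overline x$.

**Theorem 2.** *Suppose that $p$ is known, or that it is unknown and satisfies Assumption 2. For each $R$, uniformly in $\|\theta\|\le R$,*

$$n\,\mathbb E_\theta\|\overline x-\theta\|^2\to C_K(p),\qquad \sqrt n\,\mathbb E_\theta(\overline x-\theta)\to0 .$$

*Moreover, $\sqrt n(\overline x-\theta)$ converges in distribution to $\mathcal N(0,J_*^{-1})$.*

Theorems 1 and 2 determine the leading constant. They also show the following.

- Calling a holder several times does not improve the constant.
- For symmetric noise, knowing $p$ does not improve it either.

The proof of Theorem 2 uses the fact that our countable family of rules is rich enough.

**Lemma 2.** *For every rule with invertible $G$, the matrix (3) satisfies $V\succeq J^{-1}$ for some positive definite $J\in\mathcal J_K$. The infimum of $\operatorname{tr}V$ over these rules is $C_K(p)$.*

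#### 2.2.4 Explicit constants and comparison

**Theorem 3.** *Let $\xi=\Sigma^{1/2}\xi^0$, where $\Sigma\succ0$ and $\xi^0$ is spherically symmetric with score $S^0$.*

*(a) We have*

$$C_K(p)\ge\frac{(\operatorname{tr}\Sigma^{1/2})^2}{g_K(S^0)},$$

*with equality whenever $\operatorname{tr}\Sigma^{1/2}\ge\min(K-1,d)\,\|\Sigma^{1/2}\|$. This condition holds if $K=2$ or if $\Sigma$ is a multiple of $I$. In particular,*

$$C_2\big(\mathcal N(0,\Sigma)\big)=\frac\pi2\,(\operatorname{tr}\Sigma^{1/2})^2 .$$

*(b) Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $\Sigma$, and put*

$$W_b(\Sigma)=\min\Big\{\sum_{i=1}^d\frac{\sigma_i^2}{1-4^{-b_i}}:\ b_i>0,\ \sum_i b_i=b\Big\}.$$

*Then $C_{2^b}(\mathcal N(0,\Sigma))\ge W_b(\Sigma)$ for all $b$. There are absolute constants $c$ and $b_0$ such that, for $b\ge b_0$,*

$$C_{2^b}\big(\mathcal N(0,\Sigma)\big)\le(1+cb^{-1/4})\,W_b(\Sigma).$$

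For standard Gaussian noise, part (a) gives $C_2=\pi d^2/2$. This is the trace of the covariance (3) of the order oracle recursion (2), so no one-bit protocol improves on it.

The results extend to infinite dimension. Let $\gamma_K=g_K(Z)$ for $Z\sim\mathcal N(0,I_{K-1})$, so that $\gamma_2=2/\pi$.

**Theorem 4.** *Let each $\xi_i$ be an infinite sequence of independent standard Gaussian variables. Fix $K\ge2$ and $\beta>0$, and let $\Theta=\{\theta:\sum_j j^{2\beta}\theta_j^2\le1\}$. Over sequential protocols, and over blackboard protocols when $K=2^b$,*

$$\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2=(1+o(1))\,(\beta+1)\Big(\frac{\beta}{(\beta+1)^2\gamma_K\,n}\Big)^{\beta/(\beta+1)}.$$

For one bit and $\beta=1$, the risk is asymptotic to $\sqrt{\pi/(2n)}$.

## 3 Numerical Examples

The values below are coefficients of $1/n$ computed from the formulas above. They are not simulation results.

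- **Setting 1: one bit, noise $\mathcal N(0,\operatorname{diag}(1,0.01))$.** Splitting the holders equally between the coordinates and applying [1] gives $1.01\pi\approx3.17$. The optimum is $1.21\pi/2\approx1.90$, and it is attained without knowing the covariance.
- **Setting 2: two bits, noise $\mathcal N(0,I_3)$.** Sending the signs of two coordinates in rotation gives $9\pi/4\approx7.07$. Centers at the vertices of a regular tetrahedron give $g_4\ge\frac43(\mathbb E\max_{a\le4}Z_a)^2>1.412$, where the $Z_a$ are independent standard Gaussians. Hence $C_4<6.38$.
- **Setting 3: $b=d$ bits, noise $\mathcal N(0,I_d)$.** One sign per coordinate gives $\pi d/2$. The optimum is $(4/3+o(1))d$ as $d\to\infty$.

## 4 Conclusion

We determined the leading constant of the minimax risk for location estimation from $b$ bits per sample in any dimension. It is attained by an averaged recursion of order oracle type, even when the noise density is unknown and only assumed symmetric.

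Two questions remain:

- Evaluating the $K$-means constant $g_K$ in closed form for general $K$.
- Bounding the sample size at which the limit is reached. Our convergence is for fixed $d$, $K$ and $p$.

## A Appendix

We use the matrix Cauchy–Schwarz inequality in the following form. If $U$ and $U'$ are square-integrable random vectors with $\mathbb E[UU'^T]=I$, then $\mathbb E[U'U'^T]\succ0$ and

$$\mathbb E[UU^T]\succeq\big(\mathbb E[U'U'^T]\big)^{-1}.\tag{6}$$

### A.1 Proof of Lemma 1

Since $0\preceq J(q)\preceq\operatorname{Cov}S$, the set $\mathcal J_K$ is compact. For $v\ne0$, the quantizer that records whether $\langle v,S\rangle>0$ has $v^TJ(q)v>0$. The kernels of the matrices $J(q)$ therefore intersect trivially, and an average of finitely many of them is positive definite.

The function $\operatorname{tr}J^{-1}$ is lower semicontinuous, and it is strictly convex on positive definite matrices. This gives existence and uniqueness of $J_*$.

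For a given partition the best centers are the conditional means. For given centers the best partition assigns each point to the nearest one. Hence, for $A\succ0$,

$$\max_{J\in\mathcal J_K}\operatorname{tr}(AJA)=\sup_q\mathbb E\big\|\mathbb E[AS\mid q(\xi)]\big\|^2=g_K(AS).\tag{7}$$

The Cauchy–Schwarz inequality for the trace inner product gives

$$(\operatorname{tr}A)^2\le\operatorname{tr}J^{-1}\cdot\operatorname{tr}(AJA)\qquad\text{for }J\succ0.\tag{8}$$

Taking $J=J_*$ yields $(\operatorname{tr}A)^2\le C_K\,g_K(AS)$.

Now let $A=J_*^{-1}$. First-order optimality of $J_*$ says that $\operatorname{tr}(A(J-J_*)A)\le0$ for all $J\in\mathcal J_K$. By (7), $g_K(AS)=\operatorname{tr}A=C_K$, so equality is attained. ∎

### A.2 Proof of Theorem 1

Fix the seed. The transcript $Y$ is then a function of $X_1,\dots,X_n$ with finitely many values, and it has two properties.

1. Each event $\{Y=y\}$ is a product set $\prod_iE_i(y)$. Here $E_i(y)$ consists of the inputs consistent with everything that holder $i$ wrote in $y$.
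2. With the other samples $X_{-i}$ fixed, $Y$ takes at most $K$ values as $X_i$ varies. For a blackboard protocol, these values correspond to the leaves of a binary tree of depth at most $b$.

Let $S_i$ be the score of $\xi_i$, and put $s_i=\mathbb E_\theta[S_i\mid Y]$. By (1) and property 1, the score of $Y$ is $\sum_is_i$.

Property 1 also makes the samples conditionally independent given $Y$. For $i\ne j$ we therefore have

$$\mathbb E[s_is_j^T]=\mathbb E[S_iS_j^T]=0 .$$

For the same reason, $s_i=\mathbb E[S_i\mid Y,X_{-i}]$. By property 2, $\mathbb E[s_is_i^T\mid X_{-i}]=J(q)$ for a quantizer $q$ with at most $K$ values. Thus the Fisher information matrix of $Y$ lies in $n\mathcal J_K$ for every $\theta$ and every seed.

Give $\theta$ a prior density $\varpi=\phi^2$ with $\phi\in C^1_c$, and put $I_\varpi=4\int\nabla\phi\nabla\phi^T$. Let

$$\ell=\nabla_\theta\log\big(\varpi(\theta)\,\mathbb P_\theta(Y\mid\text{seed})\big).$$

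We may assume that the Bayes risk is finite. Integration by parts gives $\mathbb E[(\hat\theta-\theta)\ell^T]=I$. Since the score of $Y$ is centered, $\mathbb E[\ell\ell^T]=I_\varpi+n\overline J$ for some $\overline J\in\mathcal J_K$. Inequality (6) now gives the van Trees bound

$$\mathbb E\big[(\hat\theta-\theta)(\hat\theta-\theta)^T\big]\succeq(I_\varpi+n\overline J)^{-1}.\tag{9}$$

Rescale a fixed prior on the unit ball to the ball of radius $R$ about $\theta_0$. Then $I_\varpi\preceq\kappa R^{-2}J_*$ for a constant $\kappa$. By convexity, $I_\varpi+n\overline J\preceq(n+\kappa R^{-2})J'$ for some $J'\in\mathcal J_K$. Taking traces in (9) finishes the proof. ∎

### A.3 Proof of Lemma 2

Let $\overline S$ be the conditional mean of $S$ given the randomness of the rule and the value $\Psi(\xi)$. Then $J=\mathbb E[\overline S\,\overline S^T]$ is an average of matrices $J(q)$, so $J\in\mathcal J_K$. Since $\mathbb E[G^{-1}\Psi(\xi)\overline S^T]=I$, inequality (6) gives $V\succeq J^{-1}$. In particular, $\operatorname{tr}V\ge C_K$.

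Conversely, choose quantizers $q_1,\dots,q_M$, with repetitions allowed, such that $J=M^{-1}\sum_aJ(q_a)$ is as close to $J_*$ as desired. Put $\psi_a^*(\xi)=\mathbb E[S\mid q_a(\xi)]$. A uniformly chosen $\psi_a^*$ has mean zero and satisfies $G=\Gamma=J$.

Every finite measurable partition can be approximated in $p$-measure by partitions built from dyadic cubes as in Section 2.2.3. Each $\psi_a^*$ is therefore an $L^2(p)$ limit of step functions.

For a step function $\psi$, we have $\psi(\xi+s\zeta)\to\psi(\xi)$ in $L^2$ as $s\to0$. Indeed, $\psi$ is bounded and its discontinuities form a null set. The matrices $G$ and $\Gamma$, and the centering constant, are continuous under these $L^2$ approximations.

Finally, under Assumption 2 the score is odd and $\varepsilon\xi$ has density $p$. The sign in (5) thus changes neither $G$ nor $\Gamma$. There are consequently rules with $V$ arbitrarily close to $J_*^{-1}$. ∎

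### A.4 Proof of Theorem 2

The symbol $\tilde O$ hides powers of $\ln n$ and constants depending on $d$, $K$, $p$ and $R$. We call an event *likely* if its complement has probability $O(n^{-10})$. All bounds are for large $n$ and are uniform in $\|\theta\|\le R$.

**Step 1: smoothness.** For a given rule, define

$$h(\delta)=\mathbb E\Psi(\xi-\delta),\qquad \Gamma(\delta)=\mathbb E\big[\Psi(\xi-\delta)\Psi(\xi-\delta)^T\big].$$

Both are convolutions of bounded functions with $\mathcal N(0,s^2I)$. For rules of size at most $L$, they and their first two derivatives are therefore $\tilde O(1)$ everywhere.

We have $h(0)=0$, and $\nabla h(0)=-G$ by (1). Differentiating the Gaussian density gives

$$-\nabla h(\delta)=s^{-1}\,\mathbb E\big[\Psi(\xi-\delta)\zeta^T\big].\tag{10}$$

**Step 2: the starting point.** The mean of $\hat\chi_j$ is $e^{\mathrm i\theta_j/L}\chi_j$. Here $\chi_j\to1$, and $\chi_j$ is real under Assumption 2. By Hoeffding's inequality, it is likely that $\delta_0=x_0-\theta$ satisfies $\|\delta_0\|=\tilde O(n^{-1/4})$.

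**Step 3: the selected rule.** Given $x_0$, the summands of $\hat G$ and $\hat\Gamma$ are independent. Their entries have sub-Gaussian norm $\tilde O(1)$. By (10), their means are $-\nabla h(\delta_0)$ and $\Gamma(\delta_0)$. Steps 1 and 2 then show that it is likely that all rules considered satisfy

$$\|\hat G-G\|+\|\hat\Gamma-\Gamma\|=\tilde O(n^{-1/4}).$$

Until Step 5, condition on an outcome of the first two stages for which these bounds hold.

For every retained rule, the matrix $H=\hat G^{-1}G$ satisfies $\|H-I\|\le1/4$. It follows that $\|G^{-1}\|\le2L$ and

$$\hat G^{-1}\hat\Gamma\hat G^{-T}=V+\tilde O(n^{-1/4}).$$

Each fixed rule with invertible $G$ is retained for all large $n$. By Lemma 2, the selected rule therefore has $\operatorname{tr}V\le C_K+o(1)$, where the error term is deterministic.

Lemma 2 also gives $V\succeq J^{-1}$ for some $J\in\mathcal J_K$. Compactness and uniqueness of the minimizer force $J\to J_*$. The positive semidefinite matrix $V-J^{-1}$ has vanishing trace. Hence

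$$V=J_*^{-1}+o(1).\tag{11}$$

**Step 4: averaging.** Put $\delta_t=x_t-\theta$ and $w_t=\Psi_t(X_t-x_t)-h(\delta_t)$. The $w_t$ are martingale differences of norm $\tilde O(1)$. By Step 1,

$$\delta_{t+1}=(I-\eta H)\delta_t+\eta\hat G^{-1}w_t+\eta\rho_t,\qquad\|\rho_t\|\le\Lambda\|\delta_t\|^2,$$

where $\Lambda=\tilde O(1)$. Note that $\|I-\eta H\|\le1-3\eta/4$.

Define $N_0=0$ and

$$N_{t+1}=(I-\eta H)N_t+\eta\hat G^{-1}w_t.\tag{12}$$

Each $N_t$ is a sum of martingale differences whose squared bounds add up to $\tilde O(\eta)$. Apply Azuma's inequality to each coordinate and take a union bound over $t$. It is then likely that $\max_{t\le T}\|N_t\|\le\nu$, for a deterministic $\nu=\tilde O(\sqrt\eta)$.

On this event we claim that $u_t=\delta_t-N_t$ satisfies

$$\|u_t\|\le(1-\eta/2)^t\|\delta_0\|+4\Lambda\nu^2 .\tag{13}$$

This is clear for $t=0$. Suppose that it holds at time $t$. Its right side is at most $1/(8\Lambda)$, so

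$$\|\rho_t\|\le2\Lambda\|u_t\|^2+2\Lambda\nu^2\le\tfrac14\|u_t\|+2\Lambda\nu^2 .$$

Since $u_{t+1}=(I-\eta H)u_t+\eta\rho_t$, we obtain $\|u_{t+1}\|\le(1-\eta/2)\|u_t\|+2\eta\Lambda\nu^2$. This proves (13). In particular, $\max_t\|\delta_t\|=\tilde O(n^{-1/4})$.

Now sum (12) over $t<T$. The estimated gain cancels, because $H^{-1}\hat G^{-1}=G^{-1}$, and we get

$$\overline x-\theta=\frac1T\sum_{t<T}G^{-1}w_t-\frac{H^{-1}N_T}{\eta T}+\frac1T\sum_{t<T}u_t .\tag{14}$$

On the likely event, the last two terms have total norm at most

$$\frac{2\nu+2\|\delta_0\|}{\eta T}+4\Lambda\nu^2=\tilde O(n^{-7/12}).$$

**Step 5: moments and the limit law.** On every outcome, $\|x_0\|=\tilde O(1)$ and each step has length $\tilde O(\eta)$. The output is therefore always $\tilde O(n^{1/3})$. The complements of the likely events thus contribute $o(1/n)$ to the second moment.

Given a successful outcome of the first two stages, the first term of (14) is centered and is always $\tilde O(1)$. The remaining terms have mean square $o(1/n)$.

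The conditional covariance of $G^{-1}w_t$ is

$$G^{-1}\big(\Gamma(\delta_t)-h(\delta_t)h(\delta_t)^T\big)G^{-T}.$$

It is always $\tilde O(1)$, and on the likely event it equals $V+\tilde O(n^{-1/4})$ for every $t$. By (11) and $T/n\to1$, the first term of (14) has covariance $(J_*^{-1}+o(1))/n$. This proves the claims on risk and bias.

After multiplication by $\sqrt n$, the increments of that term are $\tilde O(n^{-1/2})$. The martingale central limit theorem gives asymptotic normality. ∎

### A.5 Proof of Theorem 3

Let $\mathcal J^0$ be the set $\mathcal J_K$ for $\xi^0$. Since $S=\Sigma^{-1/2}S^0$,

$$C_K=\min_{J\in\mathcal J^0}\operatorname{tr}(\Sigma J^{-1}).$$

**Part (a).** By (7), $g:=g_K(S^0)$ is the largest trace in $\mathcal J^0$. The lower bound follows from

$$(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}(\Sigma J^{-1})\operatorname{tr}J.$$

Put $r=\min(K-1,d)$. Each $J(q)$ has rank at most $r$, because a weighted sum of its conditional means is zero. Passing to a limit, $\mathcal J^0$ contains a matrix of trace $g$ and rank at most $r$.

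The set $\mathcal J^0$ is closed, convex and invariant under orthogonal conjugation. Average this matrix over the orthogonal maps of an $r$-dimensional subspace containing its range, and then rotate. This shows that $(g/r)P\in\mathcal J^0$ for every orthogonal projection $P$ of rank $r$.

The convex hull of these projections is $\{0\preceq P\preceq I:\operatorname{tr}P=r\}$. Under the stated condition, $\mathcal J^0$ therefore contains $g\,\Sigma^{1/2}/\operatorname{tr}\Sigma^{1/2}$, which attains the lower bound.

It remains to compute $g_2(Z)$ for $Z\sim\mathcal N(0,I)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. If $\mathbb P(Z\in E)=\Phi(t)$, comparison with a half-space gives $\|\mathbb E[Z\mathbf 1_{\{Z\in E\}}]\|\le\varphi(t)$, with equality for half-spaces. Thus

$$g_2(Z)=\sup_t\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}=\frac2\pi,$$

because this ratio is largest at $t=0$ [19].

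**Part (b), lower bound.** We use the standard tools of Gaussian rate-distortion theory [20]. Let $K=2^b$, and consider the compact convex set

$$\mathcal D=\{0\preceq J\preceq I:\ \det(I-J)\ge K^{-2}\}.$$

The vector $Z-\mathbb E[Z\mid q(Z)]$ has covariance $I-J(q)$. Since Gaussians maximize entropy, the mutual information of $Z$ and $q(Z)$ is at least $-\frac12\ln\det(I-J(q))$. It is also at most $\ln K$. Hence $\mathcal J^0\subset\mathcal D$.

Work in an eigenbasis of $\Sigma$ and replace $J\in\mathcal D$ by its diagonal. The result stays in $\mathcal D$ by Hadamard's inequality. The value $\operatorname{tr}(\Sigma J^{-1})$ does not increase, since $(J^{-1})_{ii}\ge1/J_{ii}$. Therefore

$$C_K\ge\min_{J\in\mathcal D}\operatorname{tr}(\Sigma J^{-1})=W_b(\Sigma).$$

**Part (b), upper bound.** Fix $A\succ0$. The Gaussian vector $Y=AS$ has a covariance whose eigenvalues $\lambda_i$ are those of $\Sigma^{-1/2}A^2\Sigma^{-1/2}$. Put

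$$F(B)=\max\Big\{\sum_i\lambda_i(1-e^{-2B_i}):\ B_i\ge0,\ \sum_iB_i=B\Big\}.$$

Hadamard's inequality gives $F(\ln K)=\max_{J\in\mathcal D}\operatorname{tr}(\Sigma^{-1/2}A^2\Sigma^{-1/2}J)$. Apply (8) to $\Sigma^{-1/2}J\Sigma^{-1/2}$, where $J\in\mathcal D$ attains $W_b(\Sigma)$. This yields

$$(\operatorname{tr}A)^2\le W_b(\Sigma)\,F(\ln K).$$

Put $\epsilon=(\ln K)^{-1/4}$. By Lemma 1, it suffices to prove $g_K(Y)\ge(1-O(\epsilon))F(\ln K)$ with an absolute constant.

Let $B=(1-\epsilon)\ln K$, and take $K$ large enough that $B\ge2$. By concavity, $F:=F(B)\ge(1-\epsilon)F(\ln K)$. The maximizer has the form $B_i=\frac12(\ln(\lambda_i/\tau))_+$ for some $\tau>0$, so

$$F=\sum_i(\lambda_i-\tau)_+\ge2\tau B.$$

In an eigenbasis of its covariance, write $Y=U+U'$. Here $U$ and $U'$ are independent centered Gaussian vectors with independent coordinates of variances $(\lambda_i-\tau)_+$ and $\min(\lambda_i,\tau)$. The gain from using $U$ as a center is

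$$\Delta(Y,U)=\|Y\|^2-\|Y-U\|^2=\|U\|^2+2\langle U,U'\rangle .$$

It satisfies $\mathbb E\Delta=F$ and $\mathbb E\Delta^2\le3F^2+4\tau F\le4F^2$.

The information density $\imath=\ln(d\mathbb P_{U\mid Y}/d\mathbb P_U)$ equals

$$B+\frac12\sum_{\lambda_i>\tau}\Big(\frac{Y_i^2}{\lambda_i}-\frac{U_i'^2}{\tau}\Big).$$

Its mean is $B$, and its variance is $\sum_i(1-e^{-2B_i})\le2B$. Put $\omega=K^{-1+\epsilon/2}$ and $E=\{\imath\le\ln(1/\omega)\}$. Chebyshev's inequality gives $\mathbb P(E^c)\le8\epsilon^2$.

Take as centers the origin and $K-1$ independent copies of $U$, drawn independently of $Y$. Fix $Y=y$ and $t>0$, and let $a=\mathbb P(\Delta>t,\ E\mid Y=y)$. By a change of measure, each copy has gain above $t$ with probability at least $\omega a$. Some copy therefore has gain above $t$ with probability at least

$$1-e^{-(K-1)\omega a}\ge a\big(1-e^{-(K-1)\omega}\big).$$

The origin makes the best gain nonnegative. Integrating over $t$ and $y$ and applying Cauchy–Schwarz gives

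$$g_K(Y)\ge\big(1-e^{-(K-1)\omega}\big)\,\mathbb E[\Delta_+\mathbf 1_E]\ge\big(1-e^{-(K-1)\omega}\big)\big(1-2\sqrt8\,\epsilon\big)F .$$

Since $(K-1)\omega\ge K^{\epsilon/2}/2$, this is the required bound. ∎

### A.6 Proof of Theorem 4

We use Pinsker's weights [21] for the upper bound and the van Trees method of [22] for the lower bound. Define $D$ by

$$n\gamma_K=\frac{\beta D^{2\beta+2}}{(\beta+1)^2}.$$

The claimed risk is then $(1+o(1))(\beta+1)D^{-2\beta}$, and $D=o(\sqrt n)$.

**Upper bound.** Split the coordinates into consecutive blocks of length $r=K-1$. Let $j_l$ be the first index of block $l$, and let $\theta^{(l)}$ be the corresponding part of $\theta$. Put

$$\lambda_l=\big(1-(j_l/D)^\beta\big)_+,\qquad M=\sum_l\lambda_l=(1+o(1))\frac{\beta D}{(\beta+1)r}.$$

Let $n'=n-\lceil D\rceil(\sqrt n+1)=(1-o(1))n$. Assign $n_l=\lceil\sqrt n+n'\lambda_l/M\rceil$ holders to each block with $\lambda_l>0$. This uses at most $n$ holders. Run our algorithm on each such block and output $\lambda_l\overline x^{(l)}$. Output zero on the other blocks.

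By Theorems 2 and 3(a), $\overline x^{(l)}$ has risk $(1+o(1))r^2/(\gamma_Kn_l)$ and squared bias $o(1/n_l)$. Both estimates are uniform in $l$ and in $\theta\in\Theta$.

The error in block $l$ is $\lambda_l(\overline x^{(l)}-\theta^{(l)})-(1-\lambda_l)\theta^{(l)}$. The first terms contribute at most

$$(1+o(1))\frac{r^2M^2}{\gamma_Kn}=(1+o(1))\,\beta D^{-2\beta}.$$

The second terms contribute at most $D^{-2\beta}$, since $1-\lambda_l\le(j/D)^\beta$ for every $j$ in block $l$. The cross terms involve only the biases, and they are $o(D^{-2\beta})$ by Cauchy–Schwarz.

**Lower bound.** For standard Gaussian noise in any dimension, $\operatorname{tr}J(q)\le\gamma_K$. Indeed, the conditional means $c_a$ span at most $K-1$ dimensions, so

$$\operatorname{tr}J(q)\le\mathbb E\max_a\big(2\langle Z,c_a\rangle-\|c_a\|^2\big)\le\gamma_K .$$

Fix $\epsilon>0$. Choose a density $\phi^2$ on $\mathbb R$, with $\phi\in C_c^1$, whose second moment is below $1$ and whose Fisher information is at most $1+\epsilon$. A smooth truncation of a Gaussian with variance slightly below $1$ has these properties.

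Put $\mu=(\beta+1)D^{-2\beta-1}$ and $v_j=\mu(D/j)^\beta$. For $j\le D$, draw the variables $\theta_j/\sqrt{v_j}$ independently from $\phi^2$. Set $\theta_j=0$ for $j>D$. The sample coordinates beyond $D$ do not depend on $\theta$ and can be included in the seed.

Apply (9), together with $\operatorname{tr}\overline J\le\gamma_K$ and the inequality $1/x\ge2\mu-\mu^2x$. The Bayes risk is at least

$$\sum_{j\le D}\frac1{n\overline J_{jj}+(1+\epsilon)/v_j}\ \ge\ \frac1{1+\epsilon}\Big(\sum_{j\le D}\Big(2\mu-\frac{\mu^2}{v_j}\Big)-\mu^2n\gamma_K\Big).$$

We have $\mu n\gamma_K=\beta D/(\beta+1)$ and $\sum_{j\le D}\mu/v_j=(1+o(1))D/(\beta+1)$. The expression in the outer parentheses is therefore

$$(1+o(1))\,\mu D=(1+o(1))(\beta+1)D^{-2\beta}.$$

It remains to restrict the prior to $\Theta$. The terms $j^{2\beta}\theta_j^2$ are independent and are $O(1/D)$. The mean of their sum tends to a limit below $1$. By Hoeffding's inequality, $\mathbb P(\theta\notin\Theta)\le e^{-c'D}$ for some $c'>0$.

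We may project any estimator onto the unit ball, which contains $\Theta$. Also, $\|\theta\|=O(1)$ under the prior. The event $\theta\notin\Theta$ thus contributes $O(e^{-c'D})$ to the Bayes risk. Letting $\epsilon\to0$ completes the proof. ∎
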